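# A Short Convergence Proof for Full-Gradient Successor Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-Gradient Successor Feature Representations Q-Learning (FG-SFRQL) learns successor features by differentiating a squared Bellman residual. Shrirao, Priyadarshi and Diddigi showed that its iterates converge almost surely to an internally chain transitive set of a differential inclusion and that, under a condition on the stationary values, a tie-free limit set consists of stationary points. Their proof imports the limit set theory of Benaïm, Hofbauer and Sorin and adds a Lyapunov argument along chains. We give a short, self-contained proof of the whole theorem. Subtracting the future noise from the iterates produces a Lipschitz path whose velocity approaches the mean field. Averaging this velocity gives the chains, and evaluating it at the instant when the objective crosses a level gives stationarity.

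## I. Introduction

Successor Features (SFs) [2], [3] let a Reinforcement Learning (RL) agent reuse its predictions when the reward changes. They are usually trained by semi-gradient updates, which need not converge under nonlinear function approximation. Shrirao, Priyadarshi and Diddigi [1] introduced FG-SFRQL, which also differentiates through the bootstrapped target, and proved a convergence theorem for it.

Two features keep that theorem from being a routine statement about stochastic gradient descent. The objective can jump when a greedy selection changes, so the mean field is set-valued. The batch size may also grow arbitrarily slowly, so the bias need not be summable against the step sizes. The proof in [1] handles both by reduction to the general theory of [6], and a reader who wants the complete argument must work through that theory as well.

We show that one property of one path is enough. This paper makes three contributions:

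1. We prove Theorem 1 of [1] under its original assumptions, for fixed and for growing batches. We use no lemma of [1] and no theorem on stochastic approximation or differential inclusions.
2. We reduce the probabilistic part to a pointwise statement about the velocity of a noise-corrected path (Lemma 1). Both halves of the theorem follow directly from it.
3. We replace the Lyapunov argument along chains by the sign of a single derivative. Chain transitivity then plays no role in the proof of stationarity.

## II. Related Work

### A. Full-Gradient Methods in RL

Gradient descent on the Bellman residual goes back to Baird [4]. Avrachenkov et al. [5] analyzed a full-gradient version of DQN, and [1] carried the approach over to SFs with Generalized Policy Improvement (GPI). The algorithm, the assumptions and the theorem below are those of [1], which contains the only earlier proof that we know.

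### B. Stochastic Approximation with Set-Valued Maps

Benaïm, Hofbauer and Sorin [6] proved the general limit set theorem by way of perturbed solutions and asymptotic pseudotrajectories. Goebel and Teel [7] recently extended it to hybrid systems. Our construction of chains, by cutting a late stretch of the path into pieces, is the standard one from this theory.

In [6], and in the later treatment of Majewski et al. [8], limits of the shifted path are identified as solutions through weak convergence and convex combinations of velocities. We use instead the elementary difference-quotient argument of Filippov [9, §7].

### C. Convergence to Stationary Points

Arguments based on a descent inequality, such as that of Bertsekas and Tsitsiklis [10], assume a smooth objective and tie the bias to the step size. For a bias that merely vanishes, the classical idea is that the objective cannot keep climbing across a non-stationary level. This is proved along chains in [6, Prop. 3.27] and [1]. Davis et al. [11] prove it with two sublevel sets, exit times and a tracking theorem.

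Closest to our argument is that of Delyon, Lavielle and Moulines [12, Thm. 2] for continuous single-valued fields. They absorb the tail of the noise series into the iterates and obtain descent away from the stationary set. We borrow this correction, a version of which also appears in [8].

The individual devices are therefore classical. Our contribution is to organize them around Lemma 1, so that the crossing argument concerns a single instant and needs no estimates. The shortcut uses the smoothness of the objective near a tie-free limit set; the results of [6], [8], [11] also allow nonsmooth Lyapunov functions.

## III. Background

### A. Differential Inclusions

A *solution* of $\dot z\in -H(z)$ is a locally absolutely continuous path that satisfies the inclusion at almost every time. A set $L$ is *invariant* if each of its points lies on a solution $z:\mathbb R\to L$.

An $(\varepsilon,T)$-*chain in $L$ from $x$ to $x'$* is a finite list of solutions $z_l:[0,T_l]\to L$, $l=1,\dots,n$, with $T_l>T$ and

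$$
\|z_1(0)-x\|\le\varepsilon,\qquad \|z_l(T_l)-z_{l+1}(0)\|\le\varepsilon\quad(l<n),\qquad \|z_n(T_n)-x'\|\le\varepsilon .
$$

As in [1], a compact set $L$ is *internally chain transitive* (ICT) if such a chain exists for all $x,x'\in L$ and all $\varepsilon,T>0$.

### B. Textbook Facts

Beyond calculus and elementary topology, we use three facts.

- **(T1)** A martingale that is bounded in $L^2$ converges almost surely.
- **(T2)** (Arzelà–Ascoli) A uniformly bounded sequence of $C$-Lipschitz paths $\mathbb R\to\mathbb R^n$ has a subsequence that converges uniformly on compact intervals. The limit is $C$-Lipschitz.
- **(T3)** A Lipschitz path is differentiable almost everywhere and is the integral of its derivative.

## IV. Algorithmic Setup and Notation

There are $m$ tasks with common states $\mathcal S$, actions $\mathcal A$, transition kernel $P$ and features $\phi(s,a,s')\in\Phi$. Task $j$ has a reward $\mathcal R_j(\phi)$ and an SF approximator $\xi_j(s,a,\phi;\theta^{(j)})$. The joint parameter is $\Theta=(\theta^{(1)},\dots,\theta^{(m)})\in\mathbb R^{md}$. The discount $\gamma(s')$ equals $0$ at terminal states and $\gamma$ elsewhere. Put

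$$
Q^i_j(s,a;\Theta)=\sum_{\phi\in\Phi}\xi_j(s,a,\phi;\theta^{(j)})\,\mathcal R_i(\phi).
$$

For a task $i$, a state $s$ and a next state $s'$, the algorithm selects a prior policy $c$, a target action $b_i$ and, if $c\ne i$, a target action $b_c$:

$$
\begin{aligned}
c&\in\arg\max_j\,\max_a\, Q^i_j(s,a;\Theta),\\
b_i&\in\arg\max_b\,\max_j\, Q^i_j(s',b;\Theta),\\
b_c&\in\arg\max_b\, Q^c_c(s',b;\Theta).
\end{aligned}
\tag{1}
$$

A fixed rule resolves ties. A parameter is *regular* if all these maximizations have unique maximizers, and $\mathcal U$ denotes the set of regular parameters.

## V. Averaged Loss and Full Gradient

One notation covers both batch and population quantities. An *$N$-sample* $\omega$ consists of a task $i\sim\rho$, a pivot $(s,a)\sim\mu_i$, and a list of next states $s'_p$ with weights $w_p$:

- for $N<\infty$, the list holds $N$ independent draws from $P(\cdot\mid s,a)$, and $w_p=1/N$;
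- for $N=\infty$, the list enumerates $\mathcal S$, and $w_p=P(s'_p\mid s,a)$.

A *choice* $\sigma$ specifies a prior $c$ and a target action $b_{j,p}$ for each $j\in\{i,c\}$ and each $p$. Let $\Sigma(\Theta,\omega)$ be the set of choices that obey (1). The residuals and the loss of a choice are

$$
\delta_j(\phi)=\sum_p w_p\Big[\mathbb I\big(\phi=\phi(s,a,s'_p)\big)+\gamma(s'_p)\,\xi_j(s'_p,b_{j,p},\phi;\theta^{(j)})-\xi_j(s,a,\phi;\theta^{(j)})\Big],
$$

$$
\ell^\sigma(\Theta,\omega)=\sum_{j\in\{i,c\}}\ \sum_{\phi\in\Phi}\delta_j(\phi)^2 .
\tag{2}
$$

The outer sum has one term when $c=i$. The *full gradient* $\nabla\ell^\sigma$ is taken in $\Theta$ with $\sigma$ held fixed.

Under the assumptions below, Algorithm 3 of [1] is the recursion

$$
\Theta_{k+1}=\Theta_k-\alpha_kG_k,\qquad G_k=\nabla\ell^{\sigma_k}(\Theta_k,\omega_k),
\tag{3}
$$

where $\omega_k$ is an $N_k$-sample and the tie-breaking rule picks $\sigma_k\in\Sigma(\Theta_k,\omega_k)$. Algorithm 2 of [1] is the case $N_k\equiv1$. The pseudocode there absorbs a factor $2$ into $\alpha_k$, which affects none of the assumptions.

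The objective $E^{(N)}(\Theta)$ is the mean of (2) over $N$-samples, with $\sigma$ picked by the same rule. In particular, $E^{(\infty)}$ is the Bellman error called $E^{\mathrm{BE}}$ in [1].

## VI. Assumptions

**Assumption 1 (System).** The sets $\mathcal S,\mathcal A,\Phi$ and the set of tasks are finite, $0\le\gamma<1$, and the rewards are given. Each $\xi_j(s,a,\phi;\cdot)$ is of class $C^2$.

**Assumption 2 (Sampling).** Conditionally on the history $\mathcal F_k$, the sample $\omega_k$ has the law of an $N_k$-sample, where $\rho$ and the $\mu_i$ are fixed distributions. The schedule $N_k$ is either constant or tends to infinity.

**Assumption 3 (Step sizes).** The $\alpha_k$ are positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

**Assumption 4 (Stability).** With probability one, $\sup_k\|\Theta_k\|<\infty$.

From now on, $N=\lim_kN_k\in\mathbb N\cup\{\infty\}$, $E=E^{(N)}$ and $\Lambda=\{\Theta\in\mathcal U:\nabla E(\Theta)=0\}$.

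**Assumption 5 (Stationary values).** The set $E(\Lambda)\subseteq\mathbb R$ has empty interior.

## VII. Set-Valued Mean Field

The mean field of [1] is

$$
\overline H(\Theta)=\sum_\omega\Pr(\omega)\,\operatorname{co}\big\{\nabla\ell^\sigma(\Theta,\omega):\sigma\in\Sigma(\Theta,\omega)\big\},
\tag{4}
$$

where $\omega$ runs over the finitely many $N$-samples. Its values are nonempty, compact and convex. We need two further properties:

$$
\sup_{v\in\overline H(\Theta)}\operatorname{dist}\big(v,\overline H(x)\big)\to0\quad\text{as }\Theta\to x,\ \text{ for every }x;
\tag{5}
$$

$$
\mathcal U\text{ is open},\qquad E\in C^1(\mathcal U),\qquad \overline H=\{\nabla E\}\ \text{ on }\mathcal U.
\tag{6}
$$

The maximizations (1) compare finitely many continuous functions. Hence, for $\Theta$ near $x$, every maximizer at $\Theta$ is a maximizer at $x$. The coefficients that represent an element of $\overline H(\Theta)$ in (4) therefore also define an element of $\overline H(x)$. The two elements differ by at most $\max_{\omega,\sigma}\|\nabla\ell^\sigma(\Theta,\omega)-\nabla\ell^\sigma(x,\omega)\|$, which proves (5).

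If $x$ is regular, the maximizers are unique and constant near $x$. There $E$ is a fixed finite combination of the functions $\ell^\sigma(\cdot,\omega)$, and differentiating it gives (6).

## VIII. Main Result

**Theorem 1 (Theorem 1 of [1]).** *Under Assumptions 1–4, the following hold almost surely for the recursion (3) and its set $L$ of limit points.*

*(i) We have $\operatorname{dist}(\Theta_k,L)\to0$, and $L$ is a nonempty, compact, connected, invariant ICT set of*

$$
\dot z\in-\overline H(z).
\tag{7}
$$

*(ii) If Assumption 5 holds and $L\subseteq\mathcal U$, then $L\subseteq\Lambda$, the values $E(\Theta_k)$ converge, and $\operatorname{dist}(\Theta_k,\Lambda)\to0$. If moreover $\Lambda$ is finite, then $\Theta_k$ converges to a point of $\Lambda$.*

The usual interpolation of the iterates has velocity $-G_k$, which can remain noisy forever, so only its averages over time windows are informative. The next lemma supplies a nearby path whose velocity is informative at every late instant. It is the only probabilistic step, and it is proved in Appendix A.

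**Lemma 1 (Corrected path).** *Under Assumptions 1–4, there is almost surely a bounded Lipschitz path $y:\mathbb R\to\mathbb R^{md}$, with a right derivative $\dot y(t)$ at every $t$, such that:*

*(a) the set of limit points of $y(t)$ as $t\to\infty$ is $L$;*

*(b) if $\tau_n\to\infty$ and $y(\tau_n)\to x$, then $\operatorname{dist}\big(\dot y(\tau_n),-\overline H(x)\big)\to0$.*

*Proof of Theorem 1.* Fix an outcome with bounded iterates for which $y$ exists, and let $C>0$ be a Lipschitz constant of $y$. Being bounded, $\Theta_k$ and $y(t)$ both approach $L$. The set $L=\bigcap_t\overline{y([t,\infty))}$ is a nested intersection of nonempty compact connected sets, so it is nonempty, compact and connected.

**Limiting differential inclusion.** Let $\tau_n\to\infty$. By (T2), along a subsequence the shifts $y(\tau_n+\cdot)$ converge uniformly on compact intervals to a Lipschitz path $z$. By (a), $z$ takes its values in $L$. We claim that $z$ solves (7).

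Let $z$ be differentiable at $t$ and put $x=z(t)$. For $\eta>0$, let $D$ be the closed $\eta$-neighborhood of $-\overline H(x)$, which is convex. By (b), there is $r>0$ such that

$$
\tau>1/r\ \text{ and }\ \|y(\tau)-x\|<r\quad\Longrightarrow\quad\dot y(\tau)\in D.
$$

Fix $0<h<r/C$. Since $y(\tau_n+t)\to x$, for large $n$ both conditions hold throughout $[\tau_n+t,\tau_n+t+h]$. Hence

$$
\frac{y(\tau_n+t+h)-y(\tau_n+t)}{h}=\frac1h\int_{\tau_n+t}^{\tau_n+t+h}\dot y(\tau)\,d\tau\ \in D.
$$

Letting $n\to\infty$, then $h\to0$, then $\eta\to0$ gives $\dot z(t)\in-\overline H(z(t))$. By (T3), the claim follows.

For any $x\in L$ we may choose $\tau_n$ with $y(\tau_n)\to x$, and then $z(0)=x$. Thus $L$ is invariant.

**Chains.** Fix $x,x'\in L$ and $\varepsilon,T>0$. For every sufficiently large $\tau$, some solution $z_\tau:\mathbb R\to L$ is within $\varepsilon/2$ of $y(\tau+\cdot)$ on $[0,2T]$. Otherwise, a sequence of exceptions $\tau_n\to\infty$ would contradict the previous step.

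Choose large times $\tau$ and $\tau'>\tau+T$ at which $y$ is within $\varepsilon/2$ of $x$ and $x'$, respectively. Halve $[\tau,\tau']$ as often as needed to obtain pieces with lengths in $(T,2T]$. On each piece, replace $y$ by the solution attached to its left endpoint. Every endpoint moves by at most $\varepsilon/2$, so the result is an $(\varepsilon,T)$-chain in $L$ from $x$ to $x'$. This establishes (i).

**Convergence analysis.** Let $L\subseteq\mathcal U$ and let Assumption 5 hold. For large $t$ we have $y(t)\in\mathcal U$, so $f(t)=E(y(t))$ is continuous and has right derivative $\langle\nabla E(y(t)),\dot y(t)\rangle$.

Suppose that $E$ is not constant on $L$, and take any $u$ with $\min_LE<u<\max_LE$. There are arbitrarily late intervals on which $f$ starts below $u$ and ends above $u$. At the last time in such an interval at which $f=u$, the right derivative of $f$ is nonnegative. We thus obtain $\tau_n\to\infty$ with

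$$
E(y(\tau_n))=u,\qquad\big\langle\nabla E(y(\tau_n)),\dot y(\tau_n)\big\rangle\ge0.
\tag{8}
$$

Along a subsequence, $y(\tau_n)\to x\in L$. By (b) and (6), $\dot y(\tau_n)\to-\nabla E(x)$. In the limit, (8) reads

$$
E(x)=u,\qquad-\|\nabla E(x)\|^2\ge0,
$$

so $u\in E(\Lambda)$. Hence $E(\Lambda)$ contains the whole interval $(\min_LE,\max_LE)$, contrary to Assumption 5. Therefore $E$ is constant on $L$, and $E(\Theta_k)$ converges to that constant.

Given $x\in L$, take a solution $z$ in $L$ with $z(0)=x$. For almost every $t$,

$$
0=\frac{d}{dt}E(z(t))=-\|\nabla E(z(t))\|^2,
$$

and continuity gives $\nabla E(x)=0$. Thus $L\subseteq\Lambda$ and $\operatorname{dist}(\Theta_k,\Lambda)\to0$. If $\Lambda$ is finite, its connected subset $L$ is one point, to which $\Theta_k$ converges. ∎

*Comparison with the original proof.* The table lists the steps that have been removed or replaced.

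| Step | In [1], including what it imports from [6] | Here |
|---|---|---|
| Growth of the mean field | Modify it outside a ball, then transfer the result back | Not needed |
| Passage to continuous time | Perturbed solutions and asymptotic pseudotrajectories | Subtract the noise tail |
| Limits are solutions | Weak compactness and convex combinations | One difference quotient |
| Invariance | A separate result on ICT sets | Choose $\tau_n$ with $y(\tau_n)\to x$ |
| $E$ is constant on $L$ | Compactness of solution sets, a uniform descent margin, a modulus of continuity and induction along a chain | The limit of (8) |

*Smoothness and tie-breaking.* The proof uses only that each $\xi_j$ is $C^1$. The fixed tie-breaking rule serves only to give equal next states in a batch equal target actions, and this matters only when $N_k\to\infty$. For a constant batch size, any measurable tie-breaking is allowed.

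## References

[1] R. Shrirao, A. Priyadarshi and R. B. Diddigi, "Full-gradient successor feature learning for multi-task transfer in reinforcement learning," arXiv:2604.00686, 2026.

[2] A. Barreto et al., "Successor features for transfer in reinforcement learning," in *Advances in Neural Information Processing Systems*, 2017.

[3] C. Reinke and X. Alameda-Pineda, "Successor feature representations," *Transactions on Machine Learning Research*, 2023.

[4] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," in *Proc. International Conference on Machine Learning*, 1995.

[5] K. Avrachenkov, V. S. Borkar, H. P. Dolhare and K. Patil, "Full gradient DQN reinforcement learning: A provably convergent scheme," in *Modern Trends in Controlled Stochastic Processes*, Springer, 2021.

[6] M. Benaïm, J. Hofbauer and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.*, vol. 44, no. 1, pp. 328–348, 2005.

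[7] R. K. Goebel and A. R. Teel, "Chain transitivity in generalized hybrid dynamics with application to simulation and stochastic approximation of hybrid systems," arXiv:2604.08807, 2026.

[8] S. Majewski, B. Miasojedow and E. Moulines, "Analysis of nonsmooth stochastic approximation: The differential inclusion approach," arXiv:1805.01916, 2018.

[9] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[10] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM J. Optim.*, vol. 10, no. 3, pp. 627–642, 2000.

[11] D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, pp. 119–154, 2020.

[12] B. Delyon, M. Lavielle and E. Moulines, "Convergence of a stochastic approximation version of the EM algorithm," *Ann. Statist.*, vol. 27, no. 1, pp. 94–128, 1999.

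## Appendix A: Proof of the Lemma

Let $v_k=\mathbb E[G_k\mid\mathcal F_k]$, which is a finite weighted sum, and let $M_{k+1}=G_k-v_k$. Constants written $C_R$ depend on a radius $R$ but not on $k$.

**Noise.** Each residual in (2), and its gradient, is a weighted average of terms that are bounded on $\{\|\Theta\|\le R\}$. So $\|G_k\|,\|v_k\|\le C_R$ when $\|\Theta_k\|\le R$, whatever the batch size. The partial sums of

$$
\sum_k\alpha_kM_{k+1}\,\mathbb I\{\|\Theta_k\|\le R\}
$$

form a martingale with second moments at most $4C_R^2\sum_k\alpha_k^2$. By (T1), almost surely this series converges for every integer $R$. By Assumption 4, almost surely all the indicators equal $1$ for some $R$. Hence, almost surely, $\sum_k\alpha_kM_{k+1}$ converges and $\sup_k\|v_k\|<\infty$.

**Bias.** We show that, almost surely,

$$
\operatorname{dist}\big(v_k,\overline H(\Theta_k)\big)\to0.
\tag{9}
$$

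For a constant batch size, $v_k\in\overline H(\Theta_k)$ by (4).

Suppose that $N_k\to\infty$. Equal next states in the batch have equal target actions, so we may merge them. This turns the batch into the list $\mathcal S$, weighted by the empirical frequencies $\widehat P_k$. Let $G_k^\infty$ be the gradient obtained by replacing these weights with the true probabilities $P_k=P(\cdot\mid s_k,a_k)$ at the pivot. By (4), $\mathbb E[G_k^\infty\mid\mathcal F_k]\in\overline H(\Theta_k)$.

The gradient of (2) is a quadratic polynomial in the $|\mathcal S|$ weights, with coefficients bounded on $\{\|\Theta\|\le R\}$. It is therefore uniformly Lipschitz in the weights on the probability simplex. Given $\mathcal F_k$ and the pivot, the frequencies have mean $P_k$ and their variances sum to at most $1/N_k$. So, when $\|\Theta_k\|\le R$,

$$
\operatorname{dist}\big(v_k,\overline H(\Theta_k)\big)\le\mathbb E\big[\|G_k-G_k^\infty\|\mid\mathcal F_k\big]\le C_R\,\mathbb E\big[\|\widehat P_k-P_k\|\mid\mathcal F_k\big]\le\frac{C_R}{\sqrt{N_k}} .
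$$

Together with Assumption 4, this gives (9).

**The path.** Subtract the future noise:

$$
y_k=\Theta_k-\sum_{n\ge k}\alpha_nM_{n+1}.
$$

Then $y_k-\Theta_k\to0$, and (3) becomes $y_{k+1}=y_k-\alpha_kv_k$. Put $t_k=\sum_{n<k}\alpha_n$, so that $t_k\to\infty$. Let $y$ be linear between the values $y(t_k)=y_k$ and constant for $t\le0$. For $t_k\le t<t_{k+1}$,

$$
\dot y(t)=-v_k,\qquad\|y(t)-\Theta_k\|\le\|y_k-\Theta_k\|+\alpha_k\|v_k\|,
$$

and the last bound tends to $0$ as $k\to\infty$. Hence $y$ is Lipschitz and bounded, and (a) holds.

For (b), define $k_n$ by $t_{k_n}\le\tau_n<t_{k_n+1}$. Then $k_n\to\infty$, $\Theta_{k_n}\to x$ and $\dot y(\tau_n)=-v_{k_n}$. By (9) and (5), $\operatorname{dist}\big(v_{k_n},\overline H(x)\big)\to0$. ∎
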